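\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\SO}{\sigma_{\mathsf{SO}}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bkap}{\boldsymbol{\kappa}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\title{Quasi-Monte Carlo Beyond Hardy--Krause\\ with a Single Random Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

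\begin{abstract}
The quasi-Monte Carlo method of Bansal and Jiang integrates a function $f$ on $[0,1)^d$ using $n$ equally weighted points. Its mean squared error is $O_d(\log^d n)\,\SO(f)^2/n^2$, where $\SO$ is the smoothed-out variation. The Haar analysis of Chen, Jha and Jiang derives this bound from two sources of randomness: sub-Gaussian colorings and a uniform shift.

\smallskip
We ask whether the shift is enough by itself, so that the point set being shifted can be deterministic. Shifted lattice rules and shifted Sobol' points lose a factor of $n$. We give two positive answers in fixed dimension.
\begin{enumerate}
\item For every $d\ge2$ there is one deterministic sequence whose first $n$ points, shifted uniformly modulo $1$, have mean squared error $O_d((\log\log n)^d)\,\SO(f)^2/n^2$ for all $n\ge4$. The proof chooses a scrambling of a digital sequence by partial coloring. For $d=2$ and a prescribed $n=2^m$, the $\log\log$ factor can be removed.
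\item For a uniform \emph{digital} shift and $n=2^m$, an explicit quadratic scrambling attains the optimal bound $O_d(\SO(f)^2/n^2)$ in every dimension. This bound also holds with the Haar--Besov seminorm in place of $\SO$.
\end{enumerate}
\end{abstract}

\tableofcontents

\section{Introduction}

An equal-weight rule estimates the integral of $f\in L^2([0,1)^d)$ by its average over a multiset $A$ of $n$ points. Its error is $\err(A,f)=n^{-1}\sum_{\bz\in A}f(\bz)-\int f$. We compare this error with the \emph{smoothed-out variation}, defined by
\[
\SO(f)^2=\sum_{\bk\in\Z^d\setminus\{0\}}r(\bk)\,|\widehat f_{\bk}|^2,
\qquad r(\bk)=\prod_{i=1}^d\max(1,|k_i|).
\]
The $\ell_2$ Hardy--Krause variation, which governs the classical error bounds, has the much larger weight $r(\bk)^2$.\footnote{Logarithms are in base $2$ unless written $\ln$. The notation $\lesssim$ hides factors that depend only on $d$ and on the quality parameter $t$ of the digital sequence in use.}

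\head{QMC Beyond Hardy--Krause.}
Bansal and Jiang \cite{BJ25} introduced $\SO$ and gave a randomized quasi-Monte Carlo (QMC) method with error $\SO(f)/n$ up to logarithms. Chen, Jha and Jiang \cite{CJJ26} analyzed it in the Haar basis and obtained
\begin{equation}\label{eq:BJ}
\E[\err(A,f)^2]\lesssim \log^d n\cdot\SO(f)^2/n^2 .
\end{equation}
The method selects $A$ from $n^2$ random samples. Ezeunala, Jha and Jiang \cite{EJJ26} later reduced this number to $(1+\varepsilon)n$.

The proof in \cite{CJJ26} gives separate jobs to two sources of randomness. Sub-Gaussian colorings bound the error by the Haar--Besov seminorm $\|f\|_{\mathsf H}$. A uniform shift then turns this seminorm into $\SO(f)$, because averaging over shifts makes it diagonal in the Fourier basis.

\head{Is the Shift Enough?}
The same averaging diagonalizes the squared error itself. Fix $A$, let $\bs$ be uniform in $[0,1)^d$, and take $A+\bs$ modulo $1$. Parseval's identity gives the standard formula
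\begin{equation}\label{eq:shift}
\E_{\bs}[\err(A+\bs,f)^2]=\frac1{n^2}\sum_{\bk\ne0}|\widehat f_{\bk}|^2\,|F_A(\bk)|^2,
\qquad F_A(\bk)=\sum_{\bz\in A}e^{2\pi \mathrm{i}\langle\bk,\bz\rangle}.
\end{equation}
This suggests that the other source of randomness might be unnecessary.
\begin{quote}
\emph{Can a deterministic point set, moved by one random shift, achieve error $\SO(f)/n$?}
\end{quote}
By \eqref{eq:shift}, we are asking for $|F_A(\bk)|\lesssim\sqrt{r(\bk)}$ at all nonzero frequencies at once.

Random shifts have long been used in QMC \cite{CP76}, but the usual point sets are far from this bound. An $n$-point lattice rule lies in $n^{-1}\Z^d$, and so do the first $n=2^m$ Sobol' points. For $f(\bz)=\cos(2\pi nz_1)$, both therefore have mean squared error $\SO(f)^2/n$.

\head{Earlier Work.}
The optimal order among all randomized methods is $\SO(f)^2/n^2$ (see \cite[Theorem 2]{Ull17}). The known rules that attain it also randomize the shape of the point set. Krieg and Novak \cite{KN17} and Ullrich \cite{Ull17} apply a random dilation to a Frolov lattice. Owen's variance bounds \cite{Owe98} give $O_d(\|f\|_{\mathsf H}^2/n^2)$ for nets under a random nested scrambling \cite{Owe95}, and a random linear scrambling does as well \cite{Mat98}.

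The closest result on the sums $F_A(\bk)$ is one-dimensional. In answer to a question of Erd\H{o}s, Alexeev, Putterman, Sawhney, Sellke and Valiant \cite{APSSV26} found a sequence whose initial segments all satisfy $|F_A(k)|=O(\sqrt{k\log 2k})$ for $k\ge1$. They fix one outcome of a random scrambling of the van der Corput sequence. Clunie \cite{Clu67} had shown that the order $\sqrt k$ is unavoidable.

\head{Our Contribution.}
Our main result answers the question up to a power of $\log\log n$, with one sequence serving all $n$. Digital sequences and nested scramblings are defined in Section~\ref{sec:prelim}. One may start from the Sobol' sequence, for which $t$ depends only on $d$.

\begin{theorem}[Shift modulo $1$]\label{thm:main}
Let $d\ge2$. Every digital $(t,d)$-sequence in base $2$ has a deterministic nested scrambling $\bz_0,\bz_1,\dots$ whose initial segments $A_n=\{\bz_0,\dots,\bz_{n-1}\}$ satisfy
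\begin{equation}\label{eq:sums}
|F_{A_n}(\bk)|\lesssim\sqrt{r(\bk)}\,\bigl(\log\log 4r(\bk)\bigr)^{d/2}
\qquad\text{for all $n\ge1$ and $\bk\ne0$.}
\end{equation}
Consequently, for all $n\ge1$ and $f\in L^2([0,1)^d)$,
\begin{equation}\label{eq:mse}
\E_{\bs}[\err(A_n+\bs,f)^2]\lesssim(\log\log4n)^d\cdot\SO(f)^2/n^2 .
\end{equation}
If $d=2$ and $n=2^m$ is prescribed, then a scrambling depending on $m$ satisfies both bounds for this $n$ without the $\log\log$ factors.
\end{theorem}

Thus $\log n$ in \eqref{eq:BJ} becomes $\log\log n$, although only the shift is random. Likewise, the loss in \eqref{eq:sums} is asymptotically smaller, in every fixed dimension, than the one-dimensional loss in \cite{APSSV26}.

The Haar--Besov seminorm has its own natural shift, which adds binary digits modulo $2$. For this shift we obtain an explicit construction of optimal order. Define a map $\Phi$ on digit strings by
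\begin{equation}\label{eq:Phi}
\Phi(y)_u=y_u+\sum_{1\le a<b,\ a+b=u}y_ay_b\pmod 2 .
\end{equation}

\begin{theorem}[Digital shift]\label{thm:digital}
Let $d\ge1$ and $n=2^m$. Let $A$ be obtained by applying $\Phi$ to each coordinate of the first $n$ points of a digital $(t,d)$-sequence in base $2$. For a uniform digital shift $\bs$ and all $f\in L^2([0,1)^d)$,
\[
\E_{\bs}[\err(A\oplus\bs,f)^2]\le 4^t8^d\,\|f\|_{\mathsf H}^2/n^2\lesssim\SO(f)^2/n^2 .
\]
\end{theorem}

Our points are designed, so these results do not cover the setting of \cite{BJ25,EJJ26} in which only random samples are available. The scrambling in Theorem~\ref{thm:main} is not explicit, and we do not know whether the $\log\log$ factor in \eqref{eq:sums} is necessary.

\head{Roadmap.}
Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:prelim} fixes notation. The scrambling for Theorem~\ref{thm:main} is built in Section~\ref{sec:construction} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:digital} and Appendix~\ref{app} prove Theorem~\ref{thm:digital}.

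\section{Overview}\label{sec:overview}

This section is informal, and the proofs do not depend on it.

\subsection{The Cost of Fixing a Random Scrambling}

Under a random scrambling, each sum $F_A(\bk)$ typically has size $O(\sqrt{r(\bk)})$. A union bound over the frequencies then costs a power of $\log r(\bk)$. Spencer's theorem \cite{Spe85} removes such losses when the constraints are linear in a vector of signs and not much more numerous than the signs. Spencer used it in this way to find $\pm1$ polynomials that are small on the unit circle.

Both conditions fail here. The sum $F_A(\bk)$ is nonlinear in the scrambling bits. Moreover, there are about $n$ frequencies with all $|k_i|\approx n^{1/d}$, and only about $n^{1/d}$ scrambling bits have a substantial effect on them.

\subsection{Our Approach}

\head{Linearizing Through Haar Functions.}
We choose the \emph{inverse} of the scrambling. A Walsh function composed with this inverse is a signed sum of the $N$ Haar functions of one level. Once the lower levels are fixed, its Fourier coefficients are linear in the $N$ signs of that level.

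\head{From $d$ Dimensions to One.}
Over a dyadic block of indices, only Walsh functions in the dual net contribute. At a given vector of levels, the exponential sum becomes an average of at most $M$ products of one-dimensional coefficients. H\"older's inequality separates the coordinates. This leaves about $N\log^{O(d)}n$ relevant convex constraints on $N$ signs. Partial coloring meets them at a cost of $\sqrt{\log\log n}$ per coordinate.

\head{Handling Every $n$.}
An initial segment may consist of $\log n$ blocks, so adding the block bounds would bring back a logarithm. The parameter $M$ doubles each time the block length is halved. When $M$ exceeds a power of $\log n$, we can afford a union bound that forces cancellation among the $M$ products. Only $O_d(\log\log n)$ blocks remain at each relevant vector of levels.

\section{Preliminaries}\label{sec:prelim}

\head{Basic Notation.}
Write $e(x)=e^{2\pi\mathrm{i}x}$. For $\bu\in\Z_{\ge0}^d$, let $|\bu|=\sum_iu_i$. The set of nonzero coordinates of a vector is denoted by $\supp$. Put $N_0=1$, $N_u=2^{u-1}$ for $u\ge1$, and $N_{\bu}=\prod_iN_{u_i}$.

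\head{Haar Functions.}
For $u\ge1$ and $0\le a<N_u$, let $h_{u,a}$ be $1$ on the left half of $[a/N_u,(a+1)/N_u)$, $-1$ on the right half, and $0$ elsewhere. Set $h_{0,0}=1$. Let $\Delta_{\bu}$ be the orthogonal projection onto the span of the functions $\prod_ih_{u_i,a_i}(z_i)$. In this notation the seminorm of \cite{CJJ26} is
\[
\|f\|_{\mathsf H}^2=\sum_{\bu\ne0}N_{\bu}\|\Delta_{\bu}f\|_2^2 .
\]
Let $g(\lambda)=\int_0^1e(\lambda z)h_{1,0}(z)\,dz$. Then $g(0)=0$, and $|g(\lambda)|=2\sin^2(\pi\lambda/2)/(\pi|\lambda|)$ otherwise. As in \cite{CJJ26}, a change of variable gives, for $u\ge1$,
\begin{equation}\label{eq:haar}
\int_0^1e(kz)h_{u,a}(z)\,dz=\frac{g(k/N_u)}{N_u}\,e(ka/N_u),
\qquad |g(\lambda)|\le2\min(|\lambda|,|\lambda|^{-1}).
\end{equation}

\head{Digits and Walsh Functions.}
Let $\Omega$ be the group of strings $y=(y_1,y_2,\dots)$ over $\F_2$, with addition $\oplus$ and the uniform measure. A string represents the point $[y]=\sum_uy_u2^{-u}\bmod1$. A uniform digital shift adds one uniform element of $\Omega^d$ to the strings of all points.

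For a finitely supported string $\ell$, let $w_\ell(y)=(-1)^{\sum_u\ell_uy_u}$. The \emph{level} of $\ell$ is the position of its last nonzero digit, and the zero string has level $0$. Let $W_u$ be the set of strings of level $u$, so that $|W_u|=N_u$. Put $W_{\bu}=\prod_iW_{u_i}$ and $w_{\bl}(\by)=\prod_iw_{\ell_i}(y_i)$. The functions $w_{\bl}$ with $\bl\in W_{\bu}$ form an orthonormal basis of the range of $\Delta_{\bu}$.

\head{Nested Scramblings.}
A \emph{nested scrambling} \cite{Owe95} is a map $\Gamma:\Omega\to\Omega$ of the form
\[
\Gamma(x)_u=x_u\oplus\eta_u(x_1,\dots,x_{u-1}),
\]
where the $\eta_u$ are arbitrary Boolean functions. It permutes the prefixes of each length. Hence it preserves the uniform measure, and its inverse is again a nested scrambling. We scramble a sequence by applying one such map in each coordinate.

\head{Digital Sequences.}
A \emph{digital $(t,d)$-sequence} in base $2$ is a sequence $\by_0,\by_1,\ldots\in\Omega^d$ with two properties (see \cite{DP10}). First, $\by_j$ is an $\F_2$-linear function of the binary digits of $j$. Second, whenever $|\bu|\le v-t$, the prefixes of lengths $u_1,\dots,u_d$ of the coordinates of $\by_j$ take all $2^{|\bu|}$ joint values as $j$ ranges over $0\le j<2^v$.

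For $v\ge0$, the \emph{dual net} is the linear space $\Lambda_v=\{\bl:w_{\bl}(\by_j)=1\text{ for all }j<2^v\}$. A \emph{block} of length $2^v$ is a set $B=\{j_0,\dots,j_0+2^v-1\}$ with $2^v\mid j_0$. By linearity,
\begin{equation}\label{eq:dual}
\sum_{j\in B}w_{\bl}(\by_j)=2^v\,w_{\bl}(\by_{j_0})\,\mathbf 1[\bl\in\Lambda_v].
\end{equation}
For $\bu\ne0$, set
\[
\Lambda_{\bu,v}=\Lambda_v\cap W_{\bu},\qquad M=M_{\bu,v}=2^{|\bu|+t-v}.
\]
We call $(\bu,v)$ \emph{active} if $M\ge2$, that is, if $v<|\bu|+t$. The following count is standard.

\begin{proposition}\label{prop:count}
The set $\Lambda_{\bu,v}$ is empty unless $(\bu,v)$ is active. It has at most $M$ elements, and at most $\max(1,M2^{-u_i})$ of them share a given $i$th component.
\end{proposition}

\begin{proof}
Let $V_{\bu}$ be the space of $\bl\in\Lambda_v$ whose $i$th component has level at most $u_i$ for each $i$. It is trivial if $\bu=0$ or $|\bu|\le v-t$. Increasing one $u_i$ by $1$ increases its dimension by at most $1$. Thus $\dim V_{\bu}\le\max(0,|\bu|+t-v)$, which gives the first two claims. Two elements with the same $i$th component differ by an element of $V_{\bu'}$, where $\bu'$ is $\bu$ with $u_i$ replaced by $0$. This gives the third.
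\end{proof}

\head{Gaussian Tools.}
Let $\gamma$ be the standard Gaussian measure on $\R^m$. A $\rho$-Lipschitz function exceeds its $\gamma$-mean by more than $\rho s$ with probability at most $e^{-s^2/2}$. Royen's correlation inequality \cite{Roy14} states that $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$ for closed convex sets $K,K'$ that are symmetric about the origin. We also use a form of partial coloring, a method that goes back to \cite{Spe85,Gia97} in this setting.

\begin{theorem}[Reis and Rothvoss \cite{RR23}]\label{thm:partial}
There is an absolute constant $C_0$ with the following property. Let $K\subseteq\R^m$ be closed, convex and symmetric, with $\gamma(K)\ge e^{-m}$. For every $x\in[-1,1]^m$, some point of $(x+C_0K)\cap[-1,1]^m$ has at least $m/2$ coordinates in $\{\pm1\}$.
\end{theorem}

\section{Construction and Analysis}

\subsection{Construction}\label{sec:construction}

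\head{The Setup.}
We need a version of Spencer's theorem for seminorms. Say that a seminorm $p$ on $\R^N$ has \emph{parameters} $(\mu,\rho)$ if, for every nonempty set $J$ of coordinates and $\theta=(|J|/N)^{1/4}$,
\[
\E[p(\xi_J)]\le\theta\mu
\qquad\text{and}\qquad
p(x)\le\theta\rho\|x\|_2\quad\text{for all }x\in\R^J .
\]
Here $\xi_J$ is a standard Gaussian vector in the coordinate subspace $\R^J$.

\begin{lemma}[Coloring lemma]\label{lem:color}
Let $p_1,p_2,\dots$ be a finite or infinite list of seminorms on $\R^N$, where $p_\nu$ has parameters $(\mu_\nu,\rho_\nu)$. There is $\epsilon\in\{\pm1\}^N$ such that, with an absolute constant $C$,
\[
p_\nu(\epsilon)\le C\Bigl(\mu_\nu+\rho_\nu\sqrt{\ln(2+\nu/N)}\Bigr)\qquad\text{for all }\nu .
\]
\end{lemma}

The proof is in Section~\ref{sec:color}. We will use the lemma to choose nested scramblings $\Gamma_1,\dots,\Gamma_d$, and then output the points
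\[
\bz_j=\bigl([\Gamma_1^{-1}y_{j,1}],\dots,[\Gamma_d^{-1}y_{j,d}]\bigr),
\qquad\text{where }\by_j=(y_{j,1},\dots,y_{j,d}).
\]
Identify a prefix $(x_1,\dots,x_{u-1})$ with the index $a\in\{0,\dots,N_u-1\}$ of its dyadic interval. Then $\Gamma_i$ is described by the sign vectors $\epsilon_{i,u}=(-1)^{\eta_{i,u}}\in\{\pm1\}^{N_u}$ for $u\ge1$.

\begin{proposition}[Linearization]\label{prop:linear}
Fix $i$, $u\ge1$ and $k\in\Z$, and let $N=N_u$. There is a unitary $N\times N$ matrix $U$, with rows indexed by $W_u$ and all entries of modulus $N^{-1/2}$, such that for $\ell\in W_u$,
\begin{equation}\label{eq:coef}
\E_{y}\bigl[e(k[\Gamma_i^{-1}y])\,w_\ell(y)\bigr]=\frac{g(k/N)}{\sqrt N}\,G_{i,\ell}(k),
\qquad G_{i,\ell}(k):=(U\epsilon_{i,u})_\ell .
\end{equation}
The matrix $U$ depends only on $k\bmod N$ and on $\epsilon_{i,1},\dots,\epsilon_{i,u-1}$.
\end{proposition}

\begin{proof}
Substitute $y=\Gamma_ix$, and let $a$ be the prefix of $x$ of length $u-1$. Since $\ell$ has level $u$,
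\[
w_\ell(\Gamma_ix)=(-1)^{x_u}\,\epsilon_{i,u}(a)\,\tau_\ell(a),
\qquad \tau_\ell(a)=(-1)^{\sum_{b<u}\ell_b\Gamma_i(x)_b}.
\]
Thus $w_\ell(\Gamma_ix)=\sum_a\epsilon_{i,u}(a)\tau_\ell(a)h_{u,a}([x])$ for almost every $x$. By \eqref{eq:haar}, formula \eqref{eq:coef} holds with $U_{\ell,a}=N^{-1/2}\tau_\ell(a)e(ka/N)$. As $\Gamma_i$ permutes prefixes, $(\tau_\ell(a))$ is a Walsh--Hadamard matrix with permuted columns. Hence $U$ is unitary.
\end{proof}

For an active pair $(\bu,v)$, an index $i\in\supp\bu$ and $\by\in\Omega^d$, define
\begin{align*}
R_{i,\bu,v}(k)&=\Bigl(\frac1M\sum_{\bl\in\Lambda_{\bu,v}}|G_{i,\ell_i}(k)|^{2d}\Bigr)^{1/(2d)},\\
T_{\bu,v}(\bk,\by)&=\frac1M\sum_{\bl\in\Lambda_{\bu,v}}w_{\bl}(\by)\prod_{i\in\supp\bu}G_{i,\ell_i}(k_i).
\end{align*}
For inactive pairs set $T_{\bu,v}=0$. Note that $T_{\bu,v}$ depends on $(\bk,\by)$ only through the residues $k_i\bmod N_{u_i}$ and the first $u_i$ digits of each $y_i$. So there are at most $4^{|\bu|}$ cases of $(\bk,\by)$ to consider.

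\subsubsection{Description of the Scrambling}

We go through the pairs $(u,i)$ with $u\ge1$ and $1\le i\le d$ in lexicographic order. At step $(u,i)$, put $N=N_u$ and regard $\epsilon_{i,u}$ as a variable in $\R^N$. Each of the following quantities is a seminorm in this variable, and it is determined by the earlier steps.
\begin{enumerate}
\item[(I)] $\bigl(N^{-1}\sum_{\ell\in W_u}|G_{i,\ell}(k)|^{2d}\bigr)^{1/(2d)}$, for each $k\bmod N$.
\item[(II)] $R_{i,\bu,v}(k)$, for each $k\bmod N$ and each active $(\bu,v)$ with $u_i=u$ and $M\le2^u$.
\item[(III)] $|T_{\bu,v}(\bk,\by)|$, for each case of $(\bk,\by)$ and each active $(\bu,v)$ such that $(u,i)$ is the last of the steps $(u_{i'},i')$ with $i'\in\supp\bu$.
\end{enumerate}
Order family (II) by increasing $|\bu|$, and interleave the three families into one list. Choose $\epsilon_{i,u}$ by Lemma~\ref{lem:color}, with the parameters computed in Sections~\ref{sec:small} and~\ref{sec:large}.

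We record where each seminorm sits in the list. Family (I) has $N$ members. A member of (II) is among the first $N(|\bu|+1)^d(|\bu|+t)$ of its family. Family (III) has at most $(u+1)^d(du+t)4^{du}$ members, because all its level vectors have entries at most $u$. Interleaving multiplies positions by at most $3$. Writing $L_{\bu}=\log(2|\bu|)\ge1$, we see that the position $\nu$ satisfies
\begin{equation}\label{eq:position}
\ln(2+\nu/N)\lesssim
\begin{cases}
1&\text{in family (I)},\\
L_{\bu}&\text{in family (II)},\\
|\bu|&\text{in family (III)}.
\end{cases}
\end{equation}

\subsection{Analysis}\label{sec:analysis}

\head{Roadmap.}
Lemmas~\ref{lem:small} and~\ref{lem:large} below show that, for every active $(\bu,v)$ and all $\bk,\by$,
\begin{align}
|T_{\bu,v}(\bk,\by)|&\lesssim1+L_{\bu}^{d/2}M^{-1/4},\label{eq:small}\\
|T_{\bu,v}(\bk,\by)|&\lesssim|\bu|\,M^{-1/(4d)}.\label{eq:large}
\end{align}
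We first deduce the theorem from these two bounds.

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of \eqref{eq:sums} and \eqref{eq:mse}]
Fix $\bk\ne0$ and let $S=\supp\bk$. For each $i\in S$, expand $y\mapsto e(k_i[\Gamma_i^{-1}y])$ in Walsh functions. The constant term is zero. The partial sum through level $u$ is the average of the function over the strings that share their first $u$ digits with $y$. It is therefore within $2\pi|k_i|2^{-u}$ of the function at \emph{every} $y$, and we may evaluate the expansions at the points of the sequence.

Multiply these expansions and sum over a block $B$ of length $2^v$ starting at $j_0$. Using \eqref{eq:dual}, \eqref{eq:coef} and the identity $2^vM=2^{t+|S|}N_{\bu}$, we obtain
\begin{equation}\label{eq:block}
\sum_{j\in B}e(\langle\bk,\bz_j\rangle)
=2^{t+|S|}\sum_{\supp\bu=S}T_{\bu,v}(\bk,\by_{j_0})\prod_{i\in S}\sqrt{N_{u_i}}\,g(k_i/N_{u_i}).
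\end{equation}
Define $\bkap$ by $2^{\kappa_i-1}\le|k_i|<2^{\kappa_i}$ for $i\in S$, and $\kappa_i=0$ otherwise. By \eqref{eq:haar},
\[
\sqrt{N_{u_i}}\,|g(k_i/N_{u_i})|\lesssim\sqrt{|k_i|}\;2^{-|u_i-\kappa_i|/2}.
\]
The binary expansion of $n$ splits $\{0,\dots,n-1\}$ into blocks of distinct lengths. Hence
\begin{equation}\label{eq:total}
|F_{A_n}(\bk)|\lesssim\sqrt{r(\bk)}\sum_{\supp\bu=S}2^{-\|\bu-\bkap\|_1/2}\sum_{v\ge0}\max_{\by}|T_{\bu,v}(\bk,\by)| .
\end{equation}

Fix $\bu$. The active values of $v$ correspond to distinct integers $b=\log M\ge1$. Apply \eqref{eq:small} when $b\le4dL_{\bu}$, and \eqref{eq:large} otherwise. The inner sum in \eqref{eq:total} is then at most a constant times
\[
\sum_{1\le b\le4dL_{\bu}}\bigl(1+L_{\bu}^{d/2}2^{-b/4}\bigr)+\sum_{b>4dL_{\bu}}|\bu|\,2^{-b/(4d)}
\lesssim L_{\bu}+L_{\bu}^{d/2}+1\lesssim L_{\bu}^{d/2},
\]
where the last step uses $d\ge2$. Since $L_{\bu}\le L_{\bkap}(1+\|\bu-\bkap\|_1)$, summing over $\bu$ gives $|F_{A_n}(\bk)|\lesssim\sqrt{r(\bk)}\,L_{\bkap}^{d/2}$. Finally, $|\bkap|\le d+\log r(\bk)$, which proves \eqref{eq:sums}.

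To get \eqref{eq:mse}, insert \eqref{eq:sums} into \eqref{eq:shift} when $r(\bk)\le n^2$. For the other frequencies, use the trivial bound $|F_{A_n}(\bk)|^2\le n^2\le r(\bk)$.
\end{proof}

The planar statement of the theorem is proved at the end of the next subsection.

\subsubsection{Bounding the Sum over a Small Dual Set}\label{sec:small}

\begin{lemma}\label{lem:small}
For every active $(\bu,v)$, every $i\in\supp\bu$ and every $k$,
\begin{equation}\label{eq:R}
R_{i,\bu,v}(k)\lesssim1+L_{\bu}^{1/2}M^{-1/(4d)} .
\end{equation}
Consequently, \eqref{eq:small} holds.
\end{lemma}

\begin{proof}
Consider step $(u,i)$ with $u=u_i$, and let $q=2d$. Each seminorm in (I) or (II) has the form
\[
p(x)=\Bigl(\sum_{\ell\in W_u}\omega_\ell\,|(Ux)_\ell|^q\Bigr)^{1/q},
\qquad\omega_\ell\ge0,\quad\sum_\ell\omega_\ell\le1 .
\]
In (II) we also have $\omega_\ell\le1/M$, by Proposition~\ref{prop:count} and the condition $M\le2^u$.

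Fix $J$ and let $\theta=(|J|/N)^{1/4}\le1$. The real and imaginary parts of $(U\xi_J)_\ell$ are centered Gaussians of variance at most $\theta^4$. Jensen's inequality gives $\E[p(\xi_J)]\le2\sqrt q\,\theta^2$.

Next let $x\in\R^J$ be a unit vector. Then $p(x)\le\|Ux\|_\infty\le\theta^2$. In (II) we also have $p(x)\le M^{-1/q}\|Ux\|_2=M^{-1/q}$. The geometric mean of these two bounds is $\theta M^{-1/(4d)}$. We may therefore use the parameters
\[
(2\sqrt q,\,1)\ \text{ in (I)},\qquad(2\sqrt q,\,M^{-1/(4d)})\ \text{ in (II)}.
\]

If $M\le2^u$, then \eqref{eq:R} follows from Lemma~\ref{lem:color} and \eqref{eq:position} for family (II). If $M>2^u$, then Proposition~\ref{prop:count} and the bound for family (I) give
\[
R_{i,\bu,v}(k)^q\le2^{-u}\sum_{\ell\in W_u}|G_{i,\ell}(k)|^q\lesssim1 .
\]
This proves \eqref{eq:R}. The measure that gives mass $1/M$ to each element of $\Lambda_{\bu,v}$ has total mass at most $1$. So H\"older's inequality yields $|T_{\bu,v}(\bk,\by)|\le\prod_{i\in\supp\bu}R_{i,\bu,v}(k_i)$, and \eqref{eq:small} follows.
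\end{proof}

\begin{proof}[Proof of the planar statement in Theorem~\ref{thm:main}]
Let $d=2$ and $n=2^m$. Run the construction without family (III), and keep only $v=m$ in family (II). At step $(u,i)$, the vector $\bu$ is now determined by $b=\log M=|\bu|+t-m\ge1$. Its seminorms have positions at most $2Nb$. The preceding proof then gives
\[
R_{i,\bu,m}(k)\lesssim1+2^{-b/8}\sqrt{\ln(2+2b)}\lesssim1,
\]
so $|T_{\bu,m}|\lesssim1$. The indices of $A_n$ form a single block, and \eqref{eq:block} gives $|F_{A_n}(\bk)|\lesssim\sqrt{r(\bk)}$. Now apply \eqref{eq:shift}.
\end{proof}

\subsubsection{Cancellation over a Large Dual Set}\label{sec:large}

\begin{lemma}\label{lem:large}
The bound \eqref{eq:large} holds for every active $(\bu,v)$ and all $\bk,\by$.
\end{lemma}

\begin{proof}
Let $(u,i)$ be the last of the steps $(u_{i'},i')$ with $i'\in\supp\bu$, and let $S'=\supp\bu\setminus\{i\}$. At this step $T_{\bu,v}(\bk,\by)=\sum_{\ell\in W_u}\beta_\ell(U\epsilon_{i,u})_\ell$, where the coefficients
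\[
\beta_\ell=\frac1M\sum_{\bl\in\Lambda_{\bu,v}:\ \ell_i=\ell}w_{\bl}(\by)\prod_{i'\in S'}G_{i',\ell_{i'}}(k_{i'})
\]
have already been fixed. Put $R=\prod_{i'\in S'}R_{i',\bu,v}(k_{i'})$. Applying \eqref{eq:R} at the earlier steps gives $R\lesssim L_{\bu}^{d/2}\lesssim\sqrt{|\bu|}$.

H\"older's inequality gives $\|\beta\|_1\le R$. To bound $\|\beta\|_2$, apply Cauchy--Schwarz to each $\beta_\ell$ with the count of Proposition~\ref{prop:count}, and then H\"older's inequality:
\[
\|\beta\|_2^2\le\max(M^{-1},2^{-u})\cdot\frac1M\sum_{\bl\in\Lambda_{\bu,v}}\prod_{i'\in S'}|G_{i',\ell_{i'}}(k_{i'})|^2
\le\max(M^{-1},2^{-u})\,R^2 .
\]
Since $u$ is the largest entry of $\bu$, we have $M\le2^{du+t}$. Hence $\|\beta\|_2\lesssim M^{-1/(2d)}R$.

The corresponding seminorm in (III) is $x\mapsto|\sum_ac_ax_a|$ with $c=U^{\top}\beta$. Here $\|c\|_2=\|\beta\|_2$ and $\|c\|_\infty\le N^{-1/2}\|\beta\|_1$. On $\R^J$, both its Gaussian mean and its Lipschitz constant are at most
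\[
\Bigl(\sum_{a\in J}|c_a|^2\Bigr)^{1/2}\le\min\bigl(\|\beta\|_2,\ \theta^2\|\beta\|_1\bigr)\le\theta\sqrt{\|\beta\|_1\|\beta\|_2}.
\]
We may therefore use the parameters $\mu=\rho=\sqrt{\|\beta\|_1\|\beta\|_2}\lesssim\sqrt{|\bu|}\,M^{-1/(4d)}$. By \eqref{eq:position}, Lemma~\ref{lem:color} loses at most another factor of order $\sqrt{|\bu|}$. This proves \eqref{eq:large}.
\end{proof}

\subsubsection{Proof of the Coloring Lemma}\label{sec:color}

\begin{proof}[Proof of Lemma~\ref{lem:color}]
Start from $x=0$. In each round, let $J$ be the set of coordinates with $|x_a|<1$, and put $m=|J|$ and $\theta=(m/N)^{1/4}$. Consider the closed symmetric convex sets
\[
K_\nu=\Bigl\{x'\in\R^J:\ p_\nu(x')\le\theta\bigl(\mu_\nu+2\rho_\nu\sqrt{\ln(2+\nu/m)}\bigr)\Bigr\}.
\]
Gaussian concentration gives $\gamma(K_\nu)\ge1-\delta_\nu$, where $\delta_\nu=(2+\nu/m)^{-2}$. We have $\delta_\nu\le1/4$ and $\sum_{\nu\ge1}\delta_\nu\le m/2$. Apply the correlation inequality to finite intersections and pass to the limit. The set $K=\bigcap_\nu K_\nu$ then satisfies
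\[
\gamma(K)\ge\prod_\nu(1-\delta_\nu)\ge\exp\Bigl(-2\sum_\nu\delta_\nu\Bigr)\ge e^{-m}.
\]
By Theorem~\ref{thm:partial}, we can add an element of $C_0K$ to $x$ so that $x$ stays in the cube and at least half the coordinates in $J$ reach $\pm1$.

Since $\ln(2+\nu/m)\le\ln(2+\nu/N)+\ln(N/m)$, the value of $p_\nu$ on this increment is at most an absolute constant times
\[
(m/N)^{1/8}\bigl(\mu_\nu+\rho_\nu\sqrt{\ln(2+\nu/N)}\bigr).
\]
The number $m$ falls by at least half in each round. So the process ends at a sign vector, and the bounds on the increments sum geometrically.
\end{proof}

\subsection{An Explicit Scrambling for the Digital Shift}\label{sec:digital}

For a digital shift, Walsh functions replace the Fourier characters in \eqref{eq:shift}. We can then make every coefficient small by algebra. We use the classical fact that a quadratic form of nearly full rank over $\F_2$ has a nearly flat Walsh spectrum (see \cite{Rot76} for full rank).

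\begin{proposition}\label{prop:bent}
Let $k\in W_u$ with $u\ge1$. Then $w_k\circ\Phi=\sum_{\ell\in W_u}c_\ell w_\ell$ with $|c_\ell|\le2^{1-u/2}$.
\end{proposition}

\begin{proof}
By \eqref{eq:Phi}, $w_k(\Phi y)=(-1)^{y_u+Q(y_1,\dots,y_{u-1})}$ for a polynomial $Q$ of degree at most $2$. Hence only strings $\ell\in W_u$ occur in the expansion.

The bilinear form of $Q$ has a matrix $H$ indexed by $1\le a,b\le u-1$, with $H_{aa}=0$ and $H_{ab}=k_{a+b}$ for $a\ne b$. The entries with $a+b>u$ vanish. The entries with $a+b=u$ equal $1$, except for $a=b=u/2$ when $u$ is even. Changing at most one entry thus gives an invertible anti-triangular matrix, so $\dim\ker H\le1$.

Let $P(y)=Q(y)+\sum_{a<u}\ell_ay_a$, so that $c_\ell=\E_y(-1)^{P(y)}$. For independent uniform $x,y\in\F_2^{u-1}$,
\[
c_\ell^2=\E_x\E_y(-1)^{P(y\oplus x)+P(y)}\le\E_x\bigl|\E_y(-1)^{y^{\top}Hx}\bigr|=\Pr[Hx=0]\le2^{2-u}.\qedhere
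\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:digital}]
Let $\bk\in W_{\bu}$ with $\bu\ne0$, and put $S=\supp\bu$. Expand each factor of $w_{\bk}\circ\Phi$ by Proposition~\ref{prop:bent}. Then \eqref{eq:dual} and Proposition~\ref{prop:count} give
\[
\Bigl|\sum_{j<n}w_{\bk}(\Phi\by_j)\Bigr|\le2^m\,|\Lambda_{\bu,m}|\;2^{|S|-|\bu|/2}\le2^{t+|S|+|\bu|/2}.
\]
The square of the right side is $4^t8^{|S|}N_{\bu}$, and the sum vanishes if $|\bu|\le m-t$. Parseval's identity on $\Omega^d$ now yields
\begin{align}
\E_{\bs}[\err(A\oplus\bs,f)^2]
&=\frac1{n^2}\sum_{\bk\ne0}\langle f,w_{\bk}\rangle^2\Bigl|\sum_{j<n}w_{\bk}(\Phi\by_j)\Bigr|^2\notag\\
&\le\frac{4^t8^d}{n^2}\sum_{\bu\ne0,\ |\bu|>m-t}N_{\bu}\|\Delta_{\bu}f\|_2^2 .\label{eq:tail}
\end{align}
The last sum is at most $\|f\|_{\mathsf H}^2$, and $\|f\|_{\mathsf H}\lesssim\SO(f)$ by Proposition~\ref{prop:embed}.
\end{proof}

If $f$ is smooth on the closed cube, then $\|\Delta_{\bu}f\|_2=O_f(2^{-|\bu|})$. In that case \eqref{eq:tail} is $O_{f,d,t}(n^{-3}\log^{d-1}n)$, which is the rate Owen \cite{Owe98} obtains with a fully random scrambling.

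\appendix

\section{Comparison of the Two Seminorms Without Averaging}\label{app}

In \cite{CJJ26}, the shift average of $\|f\|_{\mathsf H}^2$ is shown to be comparable to $\SO(f)^2$. Theorem~\ref{thm:digital} needs the upper bound without the average. Embeddings of this kind are known (see \cite{GSU23} for one dimension), and we give a short proof of the one we use.

\begin{proposition}\label{prop:embed}
Every $f\in L^2([0,1)^d)$ satisfies $\|f\|_{\mathsf H}^2\le256^d\,\SO(f)^2$.
\end{proposition}

\begin{proof}
Fix $\bu\ne0$ and let $S=\supp\bu$. Divide the frequencies $\bk\in\Z^d$ with support $S$ into classes $\mathcal C$ according to the residues $k_i\bmod N_{u_i}$. By \eqref{eq:haar} and the discrete Parseval identity in the positions $a_i$,
\[
\|\Delta_{\bu}f\|_2^2=\sum_{\mathcal C}\Bigl|\sum_{\bk\in\mathcal C}\widehat f_{\bk}\prod_{i\in S}g(k_i/N_{u_i})\Bigr|^2 .
\]
On each class, $\sum_{\bk\in\mathcal C}\prod_{i\in S}(1+|k_i|/N_{u_i})^{-2}\le4^{|S|}$. Also $(1+|\lambda|)^2|g(\lambda)|^2\le16\min(1,\lambda^2)$. So Cauchy--Schwarz gives
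\[
\|\Delta_{\bu}f\|_2^2\le64^{|S|}\sum_{\supp\bk=S}|\widehat f_{\bk}|^2\prod_{i\in S}\min\bigl(1,k_i^2/N_{u_i}^2\bigr).
\]
Multiply by $N_{\bu}$ and sum over $\bu$, using $\sum_{u\ge1}N_u\min(1,k^2/N_u^2)\le4|k|$.
\end{proof}

The bounds in terms of $\|f\|_{\mathsf H}$ in \cite{CJJ26} hold for each fixed shift. Together with Proposition~\ref{prop:embed}, they show that \eqref{eq:BJ} also holds when the colorings are random and the shift is omitted.

\end{document}
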